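# The Price of Explicit Updates in Parameter-free Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobsen and Cutkosky (2022) use an implicit step to bound the linearized regret by $\widetilde O(\|u\|\sqrt{1+V_T})$, where $V_T$ is the gradient variation, without assuming smoothness. We determine what remains of this guarantee when the learner sees one gradient per round. In every fixed dimension, the optimal rate under a budget $1\le V\le T$ on the variation is $(TV)^{1/4}$, up to logarithmic factors. The lower bound holds for randomized learners against convex losses fixed in advance. It gives $\Omega(T^{1/4})$ on the real line with constant variation. The matching algorithm is parameter-free, competes with moving comparators, and needs neither convexity nor continuity.

## 1 Online Learning with Gradient Feedback

In unconstrained online convex optimization, a learner plays points $w_1,\dots,w_T\in\mathbb R^d$ against convex $G$-Lipschitz losses $\ell_1,\dots,\ell_T$. With $g_t=\nabla\ell_t(w_t)$, most analyses bound the *linearized regret*

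$$R^{\rm lin}_T(u)=\sum_{t=1}^T\langle g_t,w_t-u\rangle\ \ge\ \sum_{t=1}^T\ell_t(w_t)-\ell_t(u).$$

This quantity is our subject. It is the regret of the underlying linear game, and black-box reductions such as iterate addition (Cutkosky, 2019) require a bound on it. When $g_t$ comes from a best response, as in Lagrangian methods, it certifies the average response (Nemirovski et al., 2010). It is also the loss of a dealer who posts prices $w_t$, buys the net supply $g_t$, and values the final inventory at price $u$.

To measure how fast the environment changes, let

$$\nu_t=\sup_w\|\nabla\ell_t(w)-\nabla\ell_{t-1}(w)\|,\qquad U_T=\sum_{t=2}^T\nu_t,\qquad V_T=\sum_{t=2}^T\nu_t^2 .$$

Jacobsen and Cutkosky (2022, Theorem 5) give an optimistic form of centered mirror descent. Applied to the losses $\langle g_t,\cdot\rangle$ with hints $\ell_{t-1}$, their theorem yields

$$R^{\rm lin}_T(u)\le\widetilde O\Big(\epsilon G+\|u\|\sqrt{G^2+V_T}\Big)\qquad\text{for all }u. \tag{1}$$

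No smoothness constant appears in (1). In exchange, every round solves a proximal problem involving the whole previous loss. We ask whether an *explicit* learner, one that observes only $g_1,g_2,\dots$, can do as well.

For smooth losses, explicit gradient-variation bounds are known in bounded domains (Chiang et al., 2012) and unbounded domains (Zhao et al., 2026). They pay for the smoothness constant. Yang et al. (2014, Remark 1) showed that some such payment is unavoidable, by repeating a single hard function; see also Xie et al. (2024). Their argument needs the dimension to grow with $T$. In fixed dimension, a repeated function forces only polylogarithmic regret, as Theorem 2 below confirms. Their argument therefore leaves room for (1) with a factor depending on $d$.

We show that no such factor suffices. Explicit learners pay for $GU_T$ where the implicit learner pays for $V_T$. The table lists the linearized regret for $G=1$, $\|u\|\le1$ and $V_T\le V$, in the range $1\le V\le T/d^2$.

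| Learner | Linearized regret | Source |
|---|---|---|
| Implicit | $\widetilde O(\sqrt V)$ | Jacobsen and Cutkosky (2022) |
| Any explicit learner | $\Omega\big(\sqrt d\,(TV)^{1/4}\big)$ | Theorem 1 |
| Algorithm 2 (explicit) | $\widetilde O\big(d\,(TV)^{1/4}\big)$ | Theorem 2 |

The upper bound applies to any feedback $g_t=F_t(w_t)$ generated by vector fields with $\|F_t\|\le G$, where now $\nu_t=\sup_w\|F_t(w)-F_{t-1}(w)\|$. It extends to dynamic regret, with the per-comparator adaptivity introduced by Jacobsen and Cutkosky.

The lower bound concerns the linearized regret only. Section 5 shows that the ordinary regret can be far smaller under the same feedback, so linearization itself loses a power of $T$.

**Notations.** We write $B$ for the Euclidean unit ball, $g_{p:q}=\sum_{t=p}^qg_t$, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. The Bregman divergence is $D_f(x|y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The letter $C$ denotes an absolute constant that may change between lines, and $\widetilde O$ suppresses logarithms.

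## 2 Regularized Replay

Slow variation tells an explicit learner one thing: a point played again returns nearly the same vector. Algorithm 1 turns this into a regret bound on the unit ball.

> **Algorithm 1: Regularized Replay**
>
> **Input:** horizon $T$.
>
> **Initialize:** $c=10^{-4}$, $b=d/c^2$, $J=\lceil\log_2T\rceil$, $\theta_j=2^{-j}/c$ for $0\le j\le J$, and $\Gamma_0=0$.
>
> **For** $t=1,2,\dots$:
>
> 1. Define the penalty
> $$\phi_t(x)=0\vee\max_{s<t}\big[\langle g_s,x-w_s\rangle-2(\Gamma_{t-1}-\Gamma_s)\big].$$
> 2. With $x$ uniform on $B$, define
> $$\Omega_{t,j}(h)=\theta_j\log\mathbb E\exp\big((\langle h,x\rangle-b\phi_t(x))/\theta_j\big).$$
> 3. Choose $h_0,\dots,h_J$ to minimize $\sum_j\Omega_{t,j}(h_j)$ subject to $\sum_jh_j=-g_{1:t-1}$. Set $x_t=\nabla\Omega_{t,0}(h_0)$.
> 4. If $\phi_t(x_t)=0$, play $w_t=x_t$, observe $g_t$, and set $\Gamma_t=\Gamma_{t-1}$.
> 5. Otherwise let $s$ attain the maximum in $\phi_t(x_t)$. Play $w_t=w_s$, observe $g_t$, and set $\Gamma_t=\Gamma_{t-1}\vee(\Gamma_s+\|g_t-g_s\|)$.

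Each observation defines a cut $\langle g_s,x-w_s\rangle\le0$, and $\phi_t$ measures the largest violation of these cuts. The clock $\Gamma_t$ records the variation that the learner has witnessed. Old cuts loosen as it advances. The point $x_t$ is the Follow-the-Regularized-Leader iterate for the regularizer $\sum_j\Omega_{t,j}^*$, and it is played only if it violates no cut.

**Lemma 1 (Replay Lemma).** *Let $K=4b(J+1)=O(d\log 2T)$. For any vector fields with $\|F_t\|\le1$ and every $t\le T$, Algorithm 1 guarantees $\Gamma_t\le U_t$ and*

$$\sum_{s=1}^t\langle g_s,w_s\rangle+\tfrac12\|g_{1:t}\|\le K(1+\Gamma_t).$$

The proof is in Appendix A. Each temperature $\theta_j$ carries a log-concave distribution, and step 3 gives all of them the same mean $x_t$. We charge the new loss to the lowest temperature at which it is small, at a stability cost proportional to that temperature. At the next temperature down the loss is large, so its cut removes a constant fraction of the mass and repays the cost. This can fail only if $x_t$ already violates an old cut substantially. In that case the replay itself earns enough.

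The regularizers are weighted versions of the entropic barrier (Bubeck and Eldan, 2015), and log-concave densities have been used to soften cuts in contextual search (Paes Leme et al., 2022). For a fixed field, cutting-plane methods find weights on their queries under which the linearized regret is small (Nemirovski et al., 2010; B. H. Zhang et al., 2025). Those weights are chosen afterwards, so useless queries are free. In Lemma 1 every query has weight one and the field moves.

## 3 Lower Bounds

**Theorem 1.** *Let $d,N\ge1$ and $T\ge4dN$ be integers. There is a distribution over comparators $u\in B$ and sequences of convex, infinitely differentiable, $G$-Lipschitz losses on $\mathbb R^d$ such that*

$$U_T\le3GN\qquad\text{and}\qquad V_T\le14G^2N^2/T$$

*always hold, and every explicit learner, possibly randomized, has*

$$\mathbb E\,R^{\rm lin}_T(u)\ge G\sqrt{dN}/2000 .$$

Taking $d=1$ and $N=\lfloor\sqrt{T/14}\rfloor$ gives $V_T\le G^2$ and linearized regret $\Omega(GT^{1/4})$. On the same losses, (1) is $\widetilde O(G)$.

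The construction consists of $N$ epochs. For $y\in\mathbb R^d_{\ge0}$ let

$$f_y(x)=0\vee\max_i\,(|x_i|-y_i).$$

This function is flat on a box and has walls of slope one. Draw $y\in\{1,5\}^d$ and $\xi\in\{\pm1\}^d$ uniformly and independently, and let $\beta=1/16$. An epoch has four phases of $n\ge d$ rounds each. In round $m$ of a phase, with $\lambda=m/n$, the loss is as follows.

| Phase | Loss | Effect |
|---|---|---|
| 1 | $\lambda f_0(x)$ | Walls rise at the origin. |
| 2 | $(1-\lambda)f_0(x)+\lambda f_y(x)$ | They recede by a hidden distance. |
| 3 | $f_y(x)+\frac\beta n\langle\xi,x\rangle$ | A faint slope appears. |
| 4 | $(1-\lambda)f_y(x)$ | The walls fade. |

The comparator of the epoch is $v$, with $v_i=-(y_i-1)\xi_i$. For now, ties among subgradients are broken by a fixed rule, given in Appendix B.1.

**Lemma 2 (Receding Wall Lemma).** *If an explicit learner plays $x_1,\dots,x_{4n}$ in one epoch, then $\sum_t\langle g_t,x_t-v\rangle\ge Y$ for a random variable $Y$ with $\mathbb EY\ge d/16$. Moreover, $|Y|$ is bounded by a constant depending only on $d$ and $n$.*

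To profit from the slope as much as $v$ does, the learner must find out which walls are far away. Testing a near wall costs a constant. The test cannot be done cheaply while the walls are still faint, because at that time they all stand at the origin.

An epoch adds only $O(1/n)$ to $V_T$, while its cost to the learner does not depend on $n$. Since $v$ has mean zero, we can chain $N$ epochs along a random walk with steps $rv$, where $r\asymp1/\sqrt{dN}$. This forces regret of order $Nrd\asymp\sqrt{dN}$. Appendix B gives both proofs.

## 4 Parameter-free Dynamic Regret

Lemma 1 is linear in the variation. To obtain its square root, we run Algorithm 1 on a small moving ball. If the gradients collected in that ball have a large sum, Lemma 1 says that the learner has made a profit relative to the center. This profit pays for moving the center. Only epochs ended by the clock or by the horizon remain to be paid for.

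We state the algorithm for $G=1$; in general, divide the feedback by $G$. Define

$$\Phi(y,n)=\frac{4\epsilon}{T^2}\int_0^{1/4}\cosh(\lambda\|y\|)\,e^{-4\lambda^2n}\,d\lambda,\qquad Q(y,n)=\frac{4\epsilon}{T^2}\int_0^{1/4}\lambda^2\cosh(\lambda\|y\|)\,e^{-4\lambda^2n}\,d\lambda .$$

> **Algorithm 2: Parameter-free Replay**
>
> **Input:** $T$ and $\epsilon>0$.
>
> **Initialize:** $L=17K$, and $(y_I,n_I)=(0,0)$ for each integer interval $I\subseteq[1,T]$.
>
> **For** epochs $k=1,2,\dots$:
>
> 1. Set $z_k=\frac1L\sum_{I\ni k}\nabla_y\Phi(y_I,n_I)$ and $r_k=\frac1{4K}\sum_{I\ni k}Q(y_I,n_I)$.
> 2. Start a new copy of Algorithm 1. Whenever it proposes $x$, play $z_k+r_kx$ and return the feedback to it.
> 3. Let $S_k$ be the sum of the feedback in this epoch. End the epoch once $\|S_k\|\ge16K$, the copy's clock reaches $1$, or round $T$ is over. Call the epoch *bad* if $\|S_k\|<16K$.
> 4. For each $I\ni k$, subtract $S_k/L$ from $y_I$, and add one to $n_I$ if the epoch is bad.

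For a sequence $\vec u=(u_1,\dots,u_T)$, let $R^{\rm lin}_T(\vec u)=\sum_t\langle g_t,w_t-u_t\rangle$, $M=\max_t\|u_t\|$ and $P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|$.

**Theorem 2.** *For any vector fields with $\|F_t\|\le G$ and any $u_1,\dots,u_T\in\mathbb R^d$, Algorithm 2 guarantees*

$$R^{\rm lin}_T(\vec u)\le\epsilon G+Cd\log(2T)\left[\sqrt{(M+P_T)\,\Lambda\sum_{t=2}^TG\nu_t\|u_t\|}+G(M+P_T)\Lambda\right],$$

*where $\Lambda=\log(e+MT^4/\epsilon)$.*

The proof is in Appendix C. The bound has the form of Theorem 4 of Jacobsen and Cutkosky (2022), with $G\nu_t$ in place of $\|g_t\|^2$. The algorithm needs no knowledge of the variation or of the comparators.

The outer layer uses known devices: reward–regret duality (McMahan and Orabona, 2014), a mixture over learning rates (Koolen and van Erven, 2015), and the addition of iterates across time scales (Cutkosky, 2019; Z. Zhang et al., 2023). Unsquared variation also appears in bandit problems, where Bubeck et al. (2019) exploit it by favoring the most recent action.

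Since $U_T\le\sqrt{TV_T}$, the two theorems determine the dependence on the horizon.

**Corollary 1.** *Let $G=1$, $V\ge1$ and $T\ge14\vee4d$. Let $\mathcal M$ be the minimax value of $\mathbb E\max_{u\in B}R^{\rm lin}_T(u)$ for explicit learners against differentiable convex losses with $V_T\le V$. Then*

$$\tfrac1C\min\big\{\sqrt T,\ \sqrt d\,(TV)^{1/4}\big\}\le\mathcal M\le C\min\big\{\sqrt T,\ d\,(TV)^{1/4}\log^{3/2}T\big\}.$$

*The same bounds hold against arbitrary vector fields.*

*Proof.* For the lower bound, apply Theorem 1 with $N=\lfloor\min\{\sqrt{TV/14},\,T/(4d)\}\rfloor$. For the upper bound, use the better of online gradient descent and Algorithm 2 with $\epsilon=1$. ∎

The dependence of the leading term on $P_T$ is tight as well. Concatenating $m$ independent copies of the instance in Theorem 1 gives $M\le1$, $P_T\le2m$ and $U_T\le3GmN$. The expected linearized dynamic regret is $\Omega(Gm\sqrt{dN})$, while Theorem 2 gives $\widetilde O(dGm\sqrt N)$.

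## 5 The Cost of Linearization

The ordinary regret equals $R^{\rm lin}_T(u)-\sum_tD_{\ell_t}(u|w_t)$. Yan et al. (2024) showed how to use these negative terms for smooth losses. Combining their idea with the step sizes of the online Newton step (Hazan et al., 2007) gives the following comparison, proved in Appendix D.

**Proposition 1.** *Let $d=G=1$ and $V\ge1$. There is an explicit learner such that, for all differentiable convex losses with $V_T\le V$ and all $|u|\le1$,*

$$\sum_{t=1}^T\ell_t(w_t)-\ell_t(u)\le C\sqrt V\log(1+T).$$

Thus, on the line with $V=1$, ordinary regret $O(\log T)$ is attainable while linearized regret is $\Omega(T^{1/4})$. No analysis that first discards the Bregman terms can prove Proposition 1, whichever explicit algorithm it studies.

## 6 Conclusion

The implicit step behind (1) cannot be removed, even in one dimension. Without it, the optimal dependence on the variation is $\sqrt{GU_T}$. Up to dimension and logarithmic factors, this rate is compatible with parameter-freeness and with moving comparators.

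Two questions remain. Our bounds differ by a factor $\sqrt d$ besides logarithms, and we do not know which is closer to the truth. Also, Algorithm 1 stores all its observations and integrates log-concave densities. We have not analyzed its running time, and a version with closed-form updates would be valuable.

## Appendix A. Proofs for Section 2 (Regularized Replay)

**The clock.** In a replay of round $s$ we have $\|g_t-g_s\|=\|F_t(w_s)-F_s(w_s)\|\le U_t-U_s$. Induction then gives $\Gamma_t\le U_t$.

**The potential.** Let

$$\Psi_t=\sum_{s<t}\langle g_s,w_s\rangle+\min\Big\{\sum_j\Omega_{t,j}(h_j):\ \sum_jh_j=-g_{1:t-1}\Big\}.$$

Then $\Psi_1\le0$. The penalty $\phi_t$ is convex and takes values in $[0,2]$ on $B$. For $\|u\|\le1/2$, restrict the expectation defining $\Omega_{t,j}$ to $u+B/2$ and apply Jensen's inequality. Maximizing over $u$ gives

$$\Omega_{t,j}(h)\ge\tfrac12\|h\|-d\theta_j-2b. \tag{2}$$

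In particular, the minimum in step 3 is attained. By first-order optimality, the gradients $\nabla\Omega_{t,j}(h_j)$ coincide. Equivalently, the log-concave densities on $B$ given by

$$p_j(x)\propto\exp\big((\langle h_j,x\rangle-b\phi_t(x))/\theta_j\big)$$

all have mean $x_t$. Apply Lemma 4 at the point $x_t$. The linear terms cancel, leaving

$$\mathbb E_{p_j}\phi_t\le\phi_t(x_t)+d\theta_j/b=\phi_t(x_t)+c^2\theta_j. \tag{3}$$

Write $\gamma=\Gamma_t-\Gamma_{t-1}$. We will prove

$$\Psi_{t+1}-\Psi_t\le K\gamma+1/T. \tag{4}$$

**The new loss.** Define the affine function $a(x)=\langle g_t,w_t-x\rangle-2\gamma$, and let $\rho=-a(x_t)$. We claim that

$$\rho\ge\phi_t(x_t)\ge0. \tag{5}$$

In step 4 of the algorithm, both quantities are zero. In step 5, we have $\|w_s-x_t\|\le2$ and $\|g_t-g_s\|\le\Gamma_t-\Gamma_s$, so

$$\langle g_t,w_t-x_t\rangle\le\langle g_s,w_s-x_t\rangle+2(\Gamma_t-\Gamma_s)=-\phi_t(x_t)+2\gamma .$$

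This proves (5). The definition of the penalty also gives

$$\phi_{t+1}\ge\phi_t+(-a-\phi_t)_+-2\gamma. \tag{6}$$

**Choosing a temperature.** Let $\sigma_i$ be the standard deviation of $a$ under $p_i$. Since $\sigma_0\le1=c\theta_0$, there is a largest $j\le J$ with $\sigma_j\le c\theta_j$.

We bound $\Psi_{t+1}$ by replacing $h_j$ with $h_j-g_t$ and keeping the other vectors. Apply (6) at every level, retaining its positive part only at level $j+1$. Since $2+2b(J+1)\le K$,

$$\Psi_{t+1}-\Psi_t\le K\gamma+\underbrace{\theta_j\log\mathbb E_{p_j}e^{a/\theta_j}}_{A_1}+\underbrace{\theta_{j+1}\log\mathbb E_{p_{j+1}}e^{-b(-a-\phi_t)_+/\theta_{j+1}}}_{A_2},$$

where $A_2$ is omitted if $j=J$. Always $A_2\le0$, and Lemma 3 gives $A_1\le-\rho+3c^2\theta_j$.

If $j=J$, then $A_1\le3c\,2^{-J}\le1/T$, and (4) holds.

Otherwise put $\theta=\theta_{j+1}$, so that $A_1\le-\rho+6c^2\theta$. If $\rho\ge6c^2\theta$, then (4) holds again. In the remaining case, (3) and (5) give $\mathbb E_{p_{j+1}}\phi_t\le7c^2\theta$. By Markov's inequality,

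$$\Pr\nolimits_{p_{j+1}}(\phi_t\ge c\theta/20)\le140c\le1/8 .$$

On the other hand, $\sigma_{j+1}>c\theta$ and $a$ has mean $-\rho\le0$. Lemma 3 therefore gives

$$\Pr\nolimits_{p_{j+1}}(-a\ge c\theta/10)\ge1/4 .$$

Hence, with probability at least $1/8$, we have $b(-a-\phi_t)_+/\theta\ge bc/20\ge1$. It follows that

$$A_2\le\theta\log\Big(1-\frac{1-e^{-1}}8\Big)\le-\frac\theta{16}\le-6c^2\theta .$$

So $A_1+A_2\le0$, which completes the proof of (4).

**Summing up.** By (4), $\Psi_{t+1}\le1+K\Gamma_t$. Summing (2) over the levels and using the triangle inequality,

$$\sum_{s\le t}\langle g_s,w_s\rangle+\tfrac12\|g_{1:t}\|\le\Psi_{t+1}+2d/c+2b(J+1)\le K(1+\Gamma_t).\qquad∎$$

## Appendix B. Proofs for Section 3 (Lower Bounds)

### B.1 Proof of Lemma 2

Given $x$, order its coordinates by decreasing $|x_i|$, breaking ties by index. If $f_y(x)=0$, use the subgradient $0$. Otherwise use $\operatorname{sign}(x_i)e_i$, where $i$ is the first maximizer of $|x_i|-y_i$ in this order. Use the same rule for $f_0$, and combine subgradients linearly.

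Call a round of phase 2 or 3 a *hit* if $f_y(x_t)>0$. Let $H$ be the number of hits.

**What the learner finds out.** In each round of phases 2 and 3, scan the coordinates with $|x_{t,i}|>1$ in the order above and reveal their values $y_i$. Stop after the first one with $y_i=1$, or when none is left.

The revealed values determine the subgradient of $f_y$. Indeed, no coordinate that comes after one with $y_i=1$ can have a larger value of $|x_i|-y_i$. Let $W$ be the set of coordinates ever revealed.

Each newly revealed value equals $1$ with conditional probability $1/2$, given $\xi$, the learner's random seed and the earlier revelations. A round reveals at most one value $1$, and such a round is a hit. Therefore

$$\mathbb E|W|=2\,\mathbb E\,|\{i\in W:y_i=1\}|\le2\,\mathbb EH. \tag{7}$$

**Phases 1 and 2.** Here $\langle g_t,x_t\rangle\ge0$. On a hit, the subgradients of $f_0$ and $f_y$ both have inner product at least $1$ with $x_t$, so $\langle g_t,x_t\rangle\ge1$. The signs $\xi$ are independent of the pair $(y,g_{1:2n})$, so $\mathbb E\langle g_{1:2n},v\rangle=0$.

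**Phases 3 and 4.** Let $p_t$ be the chosen subgradient of $f_y$ at $x_t$. It is zero unless $f_y(x_t)>0$. In that case $|v_i|=y_i-1$ implies

$$\langle p_t,x_t-v\rangle\ge1+f_y(x_t).$$

In particular, phase 4 contributes a nonnegative amount.

In phase 3,

$$\langle g_t,x_t-v\rangle\ge\langle p_t,x_t-v\rangle-\frac\beta n\|x_t\|_1+\frac\beta n\sum_i(y_i-1).$$

If the round is not a hit, every coordinate with $|x_{t,i}|>1$ lies in $W$ and has $|x_{t,i}|\le5$. Hence $\|x_t\|_1\le d+4|W|$. If it is a hit, then $\|x_t\|_1\le d+d(4+f_y(x_t))$, and

$$\frac{\beta d}{n}\big(4+f_y(x_t)\big)\le\frac14\big(1+f_y(x_t)\big).$$

**Summing up.** Adding the four phases gives $\sum_t\langle g_t,x_t-v\rangle\ge Y$, where

$$Y=\tfrac34H+\beta\Big(\sum_i(y_i-1)-d-4|W|\Big)-\langle g_{1:2n},v\rangle .$$

This variable is bounded in terms of $d$ and $n$. By $\mathbb E(y_i-1)=2$ and (7),

$$\mathbb EY\ge\beta d+\big(\tfrac34-8\beta\big)\mathbb EH\ge d/16.\qquad∎$$

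### B.2 Proof of Theorem 1

By scaling, assume $G=1$. Let $n=\lfloor T/(4N)\rfloor\ge d$ and $r=1/(16\sqrt{dN})$. We first build piecewise linear losses and then smooth them.

**The losses.** Draw $\zeta$ uniformly from $B/2$ and set $z_1=\zeta$. For $k\le N$, call epoch $k$ *active* if $\|z_k-\zeta\|\le1/4$.

In an active epoch, draw an independent instance of Lemma 2, with losses $\bar\ell_t$ and comparator $v_k$. Set

$$\ell_t(w)=\frac r2\,\bar\ell_t\Big(\frac{w-z_k}{r}\Big),\qquad z_{k+1}=z_k+rv_k .$$

In an inactive epoch, use zero losses and set $z_{k+1}=z_k$. Use zero losses in any leftover rounds.

Let $u=z_{N+1}$. Since $r\|v_k\|\le4r\sqrt d\le1/4$, we have $\|u-\zeta\|\le1/2$, and so $u\in B$. The losses are convex, with Lipschitz constant at most $(1+\beta\sqrt d/n)/2\le1$.

**The variation.** Every epoch ends with the zero loss. The subgradient field of $\bar\ell_t$ changes by at most $1/n$ per round in phases 1 and 4, and by at most $2/n$ per round in phase 2. There is an additional change of $\beta\sqrt d/n$ in the first rounds of phases 3 and 4.

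Over one epoch, these changes sum to at most $5$ and their squares sum to at most $7/n$. Including the factor $1/2$ in $\ell_t$, and using $n\ge T/(8N)$, we get

$$U_T\le3N,\qquad V_T\le\frac{7N}{4n}\le\frac{14N^2}{T}.$$

**The regret.** Let $S_k$ be the sum of the feedback in epoch $k$, and let $Y_k$ be the variable from Lemma 2. Then

$$R_T^{\rm lin}(u)\ge Z:=\sum_{k\text{ active}}\Big(\frac r2Y_k+\langle S_k,z_{k+1}-u\rangle\Big).$$

The sequence $(z_k)$ is a martingale with respect to the full history at the start of each epoch. So the inner products have mean zero.

Since $\mathbb E\|v_k\|^2=8d$, we have $\mathbb E\|z_k-\zeta\|^2\le8dNr^2=1/32$. By Markov's inequality, each epoch is active with probability at least $1/2$. Applying Lemma 2 conditionally on the past,

$$\mathbb EZ\ge\frac N2\cdot\frac r2\cdot\frac d{16}=\frac{\sqrt{dN}}{1024}.$$

**Smoothing.** Convolve every loss with the same smooth probability density supported on $\delta B$. This preserves convexity, the Lipschitz bound and the bounds on each $\nu_t$. We show that it rarely changes what the learner observes.

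Apart from the translation by $\zeta$, the construction uses finitely many piecewise linear functions. Their chosen subgradients lie in a finite set $\mathcal G$. They are locally affine outside $\zeta+\mathcal H$, where $\mathcal H$ is a finite union of hyperplanes. Neither $\mathcal G$ nor $\mathcal H$ depends on $\zeta$.

Fix the learner's seed. Over all feedback sequences with values in $\mathcal G$, it can play at most $T|\mathcal G|^T$ points. Since $\zeta$ has a bounded density, the probability that any of them lies within distance $\delta$ of $\zeta+\mathcal H$ is at most $C_1\delta$. Here $C_1$ depends only on $(d,N,T)$. Outside this event, the smoothed and unsmoothed runs coincide.

On the exceptional event we use a crude bound. Each $\bar\ell_t$ is at least $-1$, because $\|x\|_1\le d(5+f_y(x))$ and $n\ge d$. For $\delta\le1$, the smoothed losses are therefore uniformly bounded below. They are also uniformly bounded above on $B$. By convexity, their linearized regret is at least $-C_2$, where $C_2$ depends only on $(d,N,T)$. Enlarge $C_2$ so that $|Z|\le C_2$ as well.

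The smoothed instance thus has expected linearized regret at least $\mathbb EZ-2C_1C_2\delta$. For a small enough $\delta$, independent of the learner, this is at least $\sqrt{dN}/2000$. ∎

## Appendix C. Proofs for Section 4 (Parameter-free Dynamic Regret)

Assume $G=1$, and write $U_{[p,q]}=\sum_{t=p+1}^q\nu_t$.

**One epoch.** The copy of Algorithm 1 in epoch $k$ faces the fields $x\mapsto F_t(z_k+r_kx)$, which change by at most $\nu_t$ per round. Its clock rises by at most $2$ per round, so it never exceeds $3$. Every prefix sum of the feedback in the epoch has norm at most $16K+1\le L$. By Lemma 1,

$$\sum_{t\text{ in epoch }k}\langle g_t,w_t-z_k\rangle\le r_k\big(4K-\tfrac12\|S_k\|\big)\le4K\chi_kr_k, \tag{8}$$

where $\chi_k=1$ if the epoch is bad and $\chi_k=-1$ otherwise.

Every bad epoch, except possibly the final one, ends with its clock at least $1$. By Lemma 1, an interval of rounds $[p,q]$ therefore contains at most $1+U_{[p,q]}$ complete bad epochs.

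**The potential.** Let $\psi(y)=\cosh(\lambda\|y\|)$ with $0\le\lambda\le1/4$. Its Hessian is at most $\lambda^2\psi(y)$ times the identity. For $\|s\|\le1$, we also have $e^{-\lambda}\psi(y)\le\psi(y+s)\le e^\lambda\psi(y)$. Consequently,

$$\psi(y+s)\le\psi(y)+\langle\nabla\psi(y),s\rangle+\lambda^2\psi(y)$$

and

$$(1-e^{-4\lambda^2})\,\psi(y+s)\ge\tfrac72e^{-1/4}\lambda^2\psi(y)\ge2\lambda^2\psi(y).$$

Integrate these inequalities with $s=-S_k/L$, using the second only for bad epochs. For each $I\ni k$, the increase of $\Phi(y_I,n_I)$ in epoch $k$ is at most

$$-\tfrac1L\langle\nabla_y\Phi(y_I,n_I),S_k\rangle-\chi_kQ(y_I,n_I).$$

Summed over $I\ni k$, this equals $-\langle z_k,S_k\rangle-4K\chi_kr_k$. By (8), the loss in the epoch is at most the decrease of $\sum_I\Phi(y_I,n_I)$. That sum starts at no more than $\epsilon$. So, with the final values of $(y_I,n_I)$,

$$\sum_{t=1}^T\langle g_t,w_t\rangle\le\epsilon-\sum_I\Phi(y_I,n_I). \tag{9}$$

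**Gradient sums on intervals.** Fix $\vec u$. If $\Phi(y_I,n_I)\ge MT$ for some $I$, then (9) gives $R^{\rm lin}_T(\vec u)\le\epsilon$ and we are done. Assume otherwise.

For each $I$, put $\lambda_0=\min\{1/4,\sqrt{\Lambda/(1\vee n_I)}\}$, which is at least $1/(4T)$. Restricting the integral to $[\lambda_0/2,\lambda_0]$ gives

$$MT>\Phi(y_I,n_I)\ge\frac{\epsilon}{4T^3}\exp\big(\tfrac12\lambda_0\|y_I\|-4\Lambda\big).$$

Since $\Lambda\ge1$ and $e^\Lambda\ge MT^4/\epsilon$, this forces $\|y_I\|\le14\Lambda/\lambda_0$.

Any interval of rounds consists of consecutive complete epochs and at most two partial ones. The partial ones contribute at most $3L$ to the norm of the gradient sum. Hence

$$\|g_{p:q}\|\le A(p,q):=CK\Big(\Lambda+\sqrt{\Lambda\,U_{[p,q]}}\Big)\qquad\text{for all }p\le q. \tag{10}$$

**The comparators.** Partition the rounds greedily into blocks. A block starting at $p$ ends at the last $q$ for which

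$$\sum_{t=p+1}^q\|u_t-u_{t-1}\|\le\|u_p\|/2 .$$

Within a block, $\|u_p\|\le2\|u_t\|$. For each block except the last, the path length from its start to the start of the next block exceeds $\|u_p\|/2$. It follows that

$$\sum_{\text{blocks}}\|u_p\|\le M+2P_T,\qquad\sum_{\text{blocks}}\|u_p\|\,U_{[p,q]}\le2\sum_{t=2}^T\nu_t\|u_t\|. \tag{11}$$

Summation by parts and (10) give

$$-\sum_{t=p}^q\langle g_t,u_t\rangle=-\langle g_{p:q},u_p\rangle-\sum_{t=p+1}^q\langle g_{t:q},u_t-u_{t-1}\rangle\le\tfrac32\|u_p\|\,A(p,q).$$

Sum over the blocks, and apply Cauchy–Schwarz together with (11). Since $\sum_t\langle g_t,w_t\rangle\le\epsilon$ by (9), we obtain

$$R^{\rm lin}_T(\vec u)\le\epsilon+CK\Bigg[(M+P_T)\Lambda+\sqrt{(M+P_T)\,\Lambda\sum_{t=2}^T\nu_t\|u_t\|}\Bigg].$$

As $K=O(d\log2T)$, this is Theorem 2. ∎

## Appendix D. Proofs for Section 5 (The Cost of Linearization)

Set $\ell_0=0$, $g_0=w_0=x_1=0$ and $\nu_1=1$, so that $\sum_{t=1}^T\nu_t^2\le2V$. Define

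$$\Delta_t=g_t-g_{t-1},\qquad\kappa=\frac1{8\sqrt V},\qquad\mu_t=\sqrt V+\kappa\sum_{s<t}\Delta_s^2 .$$

With $\Pi$ the projection onto $[-1,1]$, the learner uses

$$w_t=\Pi(x_t-g_{t-1}/\mu_t),\qquad x_{t+1}=\Pi(x_t-g_t/\mu_t).$$

The optimality conditions of the two projections give the standard optimistic inequality (Chiang et al., 2012):

$$g_t(w_t-u)\le\tfrac{\mu_t}2\big[(u-x_t)^2-(u-x_{t+1})^2\big]+\Delta_t^2/\mu_t .$$

Writing $q_t=|\Delta_t|\,|u-x_{t+1}|\le4$ and summing,

$$R_T^{\rm lin}(u)\le\tfrac12\sqrt V+\tfrac\kappa2\sum_tq_t^2+\sum_t\Delta_t^2/\mu_t. \tag{12}$$

Let $E_t=D_{\ell_t}(u|w_t)\ge0$. Expanding the definitions,

$$\Delta_t(u-w_t)=E_{t-1}-E_t+(\ell_t-\ell_{t-1})(u)-(\ell_t-\ell_{t-1})(w_t)-D_{\ell_{t-1}}(w_t|w_{t-1}).$$

The function $\ell_t-\ell_{t-1}$ is $\nu_t$-Lipschitz. By convexity, the last divergence lies between $0$ and $(|\Delta_t|+\nu_t)|w_t-w_{t-1}|$.

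Since $\mu_t\le2\mu_{t-1}$, the updates give $|w_t-w_{t-1}|\le5/\mu_t$ and $|w_t-x_{t+1}|\le2/\mu_t$. Hence

$$q_t\le E_t+E_{t-1}+\omega_t,\qquad\text{where }\omega_t=4\nu_t+7|\Delta_t|/\mu_t .$$

Multiply by $q_t$, and use $q_t\le4$ and $q_t\omega_t\le(q_t^2+\omega_t^2)/2$. This yields $q_t^2\le8(E_t+E_{t-1})+\omega_t^2$. Substituting into (12), and using $8\kappa\le1\le\mu_t$,

$$R_T^{\rm lin}(u)-\sum_tE_t\le C\sqrt V+C\sum_t\Delta_t^2/\mu_t .$$

The left side is the ordinary regret. Finally,

$$\sum_t\frac{\Delta_t^2}{\mu_t}\le\frac2\kappa\sum_t\frac{\mu_{t+1}-\mu_t}{\mu_{t+1}}\le\frac2\kappa\log\frac{\mu_{T+1}}{\mu_1}\le16\sqrt V\log(1+T).\qquad∎$$

## Appendix E. Supporting Lemmas

**Lemma 3.** *Let $X$ be an affine function of a log-concave random vector, with mean zero and standard deviation $\sigma$. Then $\Pr(X\le-\sigma/10)\ge1/4$. Moreover, $\log\mathbb Ee^{X/\theta}\le3\sigma^2/\theta^2$ whenever $\theta>0$ and $\sigma\le\theta/20$.*

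*Proof.* The case $\sigma=0$ is trivial, so rescale to $\sigma=1$. Then $X$ has an isotropic log-concave density. We use three facts about such densities (Lovász and Vempala, 2007, Section 5): the density is at most $1$; $\Pr(X\le0)\ge1/e$; and $\Pr(|X|>s)\le e^{1-s}$ for $s\ge0$.

The first two give $\Pr(X\le-1/10)\ge1/e-1/10>1/4$. The third gives $\mathbb E|X|^k\le e\,k!$, and therefore

$$\mathbb Ee^{X/\theta}\le1+e\sum_{k\ge2}\theta^{-k}\le1+3/\theta^2.\qquad∎$$

The next inequality is known (see, e.g., Bobkov and Madiman, 2011). We include a short proof.

**Lemma 4.** *Let $f$ be bounded and convex on $B$, and let $p\propto e^{-f}$ on $B$. Then $\mathbb E_pf\le f(x_0)+d$ for every $x_0\in B$.*

*Proof.* For $0<s<1$, the set $(1-s)B+sx_0$ lies in $B$. A change of variables and convexity give

$$\int_Be^{-f}\ge(1-s)^d\int_Be^{-(1-s)f(x)-sf(x_0)}\,dx .$$

Divide by the left side and apply Jensen's inequality to obtain $1\ge(1-s)^d\exp\big(s(\mathbb E_pf-f(x_0))\big)$. Take logarithms, divide by $s$, and let $s\to0$. ∎
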